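\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

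\begin{document}

\title[Drift Optimization Without Compactness]{Drift Optimization of Brownian Networks Without Compactness:\\ The Rate and the Bias of Sample Average Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Drift optimization seeks the deterministic function that, when added to a stochastic process before regulation, minimizes an expected cost. Existing guarantees for its Sample Average Approximation (SAA) require a compact set of drifts with small metric entropy. We show that neither condition is needed for Brownian motion regulated by the Skorokhod map of an open queueing network. For convex Lipschitz running and terminal costs, SAA with $N$ sample paths has error $O(N^{-1/2})$, with no logarithmic factor, over every bounded convex set of continuous drifts. For linear or separable costs the set may be unbounded. We then show that the classical central limit theorem for the SAA optimal value fails. The fluctuations are Gaussian, but for the basic problem with holding and idleness costs the bias has exact order $N^{-1/2}$, so the usual confidence interval undercovers even in the limit. The proofs use a deterministic compression of drifts by the Skorokhod map, a bound on Brownian oscillations at the times selected by a convex monotone functional, and a conditional Pr\'ekopa inequality.
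\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\citet{ZHP} proposed \emph{drift optimization} as a model of open-loop planning in regulated stochastic systems. For a queueing network in heavy traffic the problem is
\begin{equation}\label{opt}\tag{OPT}
\text{minimize}\quad J(F):=\E\,\Phi(Z+F)\qquad\text{subject to}\quad F\in\cF .
\end{equation}
Here $Z$ is a $d$-dimensional Brownian motion and $\cF$ is a set of continuous functions. The cost $\Phi(y)$ is charged on the queue length $\Gamma(y)$ and the cumulative idleness $\Psi(y)$ that the Skorokhod map produces from the input $y$. The \emph{functional SAA} uses independent copies $Z_1,\dots,Z_N$ of $Z$:
\begin{equation}\label{saa}\tag{MC-OPT}
\text{minimize}\quad J_N(F):=\frac1N\sum_{j=1}^N\Phi(Z_j+F)\qquad\text{subject to}\quad F\in\cF .
\end{equation}
We write $J^*$ and $J_N^*$ for the two infima.

Those authors stress that the model asks nothing of a drift beyond continuity. Their guarantees, however, assume that $\cF$ is compact, with $\epsilon$-entropy at most $\epsilon^{-1/\alpha}$ for some $\alpha>1$. This excludes a ball of Lipschitz functions, as well as the Sobolev space in their leading example. The restriction seems hard to avoid. A rough drift can cancel one sampled path on one time interval and another on the next, so \eqref{saa} does overfit.

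This paper determines the size of that effect, which is $N^{-1/2}$. It is small enough for SAA to keep the Monte Carlo rate on non-compact feasible sets, and large enough to invalidate standard inference for the optimal value.

\subsection{Examples}
Our results apply to the following problems. None has a compact feasible set.

\begin{example}\label{ex:one}
Let $d=1$, $\cF=W_0^{1,2}$, and $\Phi(y)=\int_0^1g(\Gamma(y)(t))\,dt+G(\Gamma(y)(1))$ with $g$ and $G$ Lipschitz. This is Example~1 of \citet{ZHP}. The problem is convex if $g$ and $G$ are convex and nondecreasing.
\end{example}

\begin{example}\label{ex:linear}
Consider a network with reflection matrix $R$ and initial state $x\ge0$. Let $\cF$ be the set of all continuous $F$ with $F(0)=x$, or a dense convex subset of it, and let
\[
\Phi(y)=\int_0^1\alpha\cdot\Gamma(y)(t)\,dt+\beta\cdot\Psi(y)(1),\qquad R^{\mathsf T}\alpha\ge0,\quad\beta\ge0,\quad\alpha_1,\beta_1>0 .
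\]
The condition $R^{\mathsf T}\alpha\ge0$ says that serving a job does not raise its expected holding cost, and it makes $\Phi$ convex. For $d=1$ this is the trade-off between queue length and idleness that arises in diffusion-scale appointment scheduling \citep{AAH}.
\end{example}

\begin{example}
Let $\cF$ be a ball in the supremum norm. Let the running and terminal costs be convex nondecreasing Lipschitz functions of the workload vector $R^{-1}\Gamma(y)(t)$, for instance its largest coordinate.
\end{example}

\subsection{Contributions}
All results hold in every dimension and for every reflection matrix of Harrison--Reiman type, including networks with feedback.

\begin{enumerate}[leftmargin=*]
\item (Drift compression) On $\lambda$-Lipschitz inputs, the Skorokhod map distinguishes only $\exp(O(\lambda/\epsilon))$ drifts at accuracy $\epsilon$, among \emph{all} continuous drifts (Proposition~\ref{prop:compress}). It follows that $J_N\to J$ uniformly on $\cF$ at rate $N^{-1/2}\log N$, even for nonconvex problems (Theorem~\ref{thm:equi}).

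\item (Canonical rate) For convex problems, the optimality gap of an SAA solution and the error $|J_N^*-J^*|$ are both $O(N^{-1/2})$, with exponential tails (Theorem~\ref{thm:rate}). We assume no strong convexity, no regularization, and neither existence nor smoothness of an optimal drift. Simulating the paths on a grid of mesh $h$ adds $O(\sqrt h)$ (Corollary~\ref{cor:grid}).

\item (Limit law and bias) The variable $\sqrt N(J_N^*-J^*)+b_N$ converges to a centered normal law, where $b_N$ is a bounded deterministic sequence (Theorem~\ref{thm:clt}). In Example~\ref{ex:linear}, $b_N$ is also bounded away from zero (Theorem~\ref{thm:bias}). Thus the rate for the optimal value is exact, and the textbook confidence interval is asymptotically invalid.
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:prior} discusses earlier work and Section~\ref{sec:def} fixes the setting. Section~\ref{sec:tools} develops the pathwise tools. Sections~\ref{sec:equi}, \ref{sec:rate} and~\ref{sec:bias} treat equiconvergence, the rate and the limit law, and Section~\ref{sec:conc} lists open questions. The proofs of four lemmas are in the appendices.

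\section{Positioning and Prior Art}\label{sec:prior}

\subsection{SAA over compact sets}
For a Lipschitz program on a compact finite-dimensional set with a unique minimizer, $\sqrt N(J_N^*-J^*)$ is asymptotically centered normal \citep{Shapiro}. The downward bias of $J_N^*$ \citep{MMW} is then negligible. Recent infinite-dimensional versions first confine the decision to a compact set of small entropy and then apply a functional central limit theorem; see \citet{AMS} and the references there. The bounds of \citet{ZHP} also rest on the entropy of $\cF$. To our knowledge they are the best available for \eqref{opt}. Theorem~\ref{thm:bias} shows that, without such a restriction, even the conclusion of the classical limit theorem can be false.

\subsection{Entropy-free bounds}
Bounds without entropy terms are known for strongly convex or regularized SAA \citep{SSSS,Milz,LiuTong}. Convexity and Lipschitz continuity alone are not enough. Unregularized SAA can be inconsistent in infinite dimension \citep{SSSS}, and can need a sample size linear in the dimension \citep{Feldman}. In our setting the regulator and the noise take the place of a regularizer.

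\subsection{Empirical optimal transport}
For a single station, $\Psi(z+F)(t)=\max_{s\le t}(-z(s)-F(s))_+$ is essentially a $c$-transform of $F$. \citet{HSM} observed that classes of $c$-transforms inherit the complexity of the simpler of the two underlying spaces. This is the closest precedent for Proposition~\ref{prop:compress}, which handles networks, where no such formula is available. For H\"older costs on an interval, their rates lose a logarithm at exponent $1/2$, and the limit theorem of \citet{HKSM} needs an exponent above $1/2$. Brownian paths lie just on the rough side of this threshold.

Two further ideas come from that literature. \citet{DM} and \citet{Delalande} derived curvature of the Kantorovich functional from the Brascamp--Lieb and Pr\'ekopa--Leindler inequalities. Lemma~\ref{lem:curv} applies this idea conditionally, one time scale at a time. The Efron--Stein argument in Theorem~\ref{thm:clt} follows \citet{dBL}.

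\begin{remark}
We also use the comparison principle of \citet{KW}, Lipschitz envelopes of Brownian paths as studied by \citet{AE}, and an offset form of localization in the spirit of \citet{LRS}.
\end{remark}

\begin{remark}
\citet{ZHP} allow any Lipschitz regulator and any Lipschitz functional of the whole path. We treat the Skorokhod map with running and terminal costs, and the proofs depend on that structure.
\end{remark}

\section{Key Definitions and Notation}\label{sec:def}

The horizon is scaled to $1$. Let $\cC=C([0,1];\R^d)$, with $|x|=\max_k|x_k|$ and $\|y\|=\max_t|y(t)|$. Inequalities, suprema and positive parts of vectors are taken coordinatewise. The vector of ones is $\one$, and $e_1$ is the first unit vector. We write $K\succeq0$ if $K\in\cC$ is nonnegative and nondecreasing.

The $L^p$ norm and standard deviation of a random variable are $\|\cdot\|_p$ and $\sd$. We put $Pf=\E f(Z)$ and $P_Nf=N^{-1}\sum_jf(Z_j)$. A \emph{mesh} is a number $h$ with $1/h\in\mathbb N$. Its grid is $\TT_h=h\mathbb Z\cap[0,1]$, and $z^h$ is the linear interpolation of $z$ on that grid. We also set $\TT_0=[0,1]$ and $z^0=z$. All suprema over drifts below involve continuous functions on a separable space, so they are measurable.

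\begin{definition}[Skorokhod Map]
Let $Q$ be a nonnegative $d\times d$ matrix with spectral radius less than $1$, and let $R=I-Q$. Put $S(v)(t)=\max_{s\le t}v(s)_+$. For $y\in\cC$, the regulator $\Psi(y)$ is the unique solution $L\in\cC$ of $L=S(QL-y)$, and $\Gamma(y)=y+R\Psi(y)$ \citep{HR}. We do not require $y(0)\ge0$.
\end{definition}

The following facts are known. Appendix~\ref{app:basic} gives a short proof.

\begin{lemma}\label{lem:basic}
Let $\ell$ be the largest row sum of $R^{-1}$.
\begin{enumerate}[label=(\roman*)]
\item Each map $y\mapsto\Psi_k(y)(t)$ is convex, nonincreasing, positively homogeneous and $\ell$-Lipschitz.
\item $\Psi(y)$ is the least $K\succeq0$ with $y+RK\ge0$.
\item If $y'-y\succeq0$, then $\Psi(y)-\Psi(y')\succeq0$.
\item If $\tau:[0,1]\to[0,1]$ is continuous and nondecreasing with $\tau(0)=0$, then $\Psi(y\circ\tau)=\Psi(y)\circ\tau$.
\end{enumerate}
\end{lemma}

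\begin{definition}[Convex Monotone Functionals]
Let $\cM$ be the set of convex $1$-Lipschitz maps $\psi:\cC\to\R$ that are either nondecreasing or nonincreasing. For $\psi\in\cM$, fix a Borel choice of subgradients $\mu_z\in\partial\psi(z)$. One exists by the Kuratowski--Ryll-Nardzewski theorem. Each $\mu_z$ is a vector of $d$ measures on $[0,1]$ of one common sign, and $|\mu_z|:=\sum_k|\mu_{z,k}|$ has mass at most $1$. Define the subprobability measure
\[
\QQ_\psi(d\omega,dt)=\PP(d\omega)\,|\mu_{Z(\omega)}|(dt).
\]
\end{definition}

\begin{definition}[Midpoint Gap]
For a convex Lipschitz $\phi:\cC\to\R$, let
\[
\cD_\phi(F,G)=\E\Big[\tfrac12\phi(Z+F)+\tfrac12\phi(Z+G)-\phi\big(Z+\tfrac12(F+G)\big)\Big]\ge0 .
\]
\end{definition}

\subsection{Key Assumptions}
The first three assumptions are in force throughout.

\begin{assumption}\label{as:noise}
$Z$ is a centered Brownian motion with $Z(0)=0$ and positive definite covariance matrix $\Sigma$. The initial state and any nominal drift are included in $F$.
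\end{assumption}

\begin{assumption}\label{as:cost}
For a finite measure space $(A,\nu)$,
\[
\Phi=\int_A\phi_a\,\nu(da),\qquad\phi_a(y)=g_a\big(\Gamma(y)(t_a),\Psi(y)(t_a)\big).
\]
Here $t_a\in[0,1]$, each $g_a:\R^{2d}\to\R$ is $1$-Lipschitz with $g_a(0)=0$, and both depend measurably on $a$.
\end{assumption}

\begin{assumption}\label{as:set}
The set $\cF\subset\cC$ is nonempty. Either each $g_a$ is a function of a single linear form, which may depend on $a$, or $M:=\sup_{F\in\cF}\|F\|<\infty$.
\end{assumption}

The first alternative covers linear costs and sums of station-by-station costs, and it allows $\cF=\cC$. The last assumption is imposed only where stated.

\begin{assumption}\label{as:convex}
The set $\cF$ and all the $\phi_a$ are convex, and $J^*>-\infty$.
\end{assumption}

Since $R^{-1}\Gamma(y)=R^{-1}y+\Psi(y)$, a term $\phi_a$ is convex whenever it is a convex nondecreasing function of workload and idleness.

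The positive constants $c$ and $C$, and those hidden in $\lesssim$, depend only on $d$, $Q$, $\Sigma$, $\nu(A)$, and on $M$ under the second alternative of Assumption~\ref{as:set}. They depend on $\cF$ in no other way.

\section{Drift Compression and Pathwise Estimates}\label{sec:tools}

\subsection{Lipschitz inputs}
Let $\cZ_\lambda$ be the set of $\lambda$-Lipschitz $z\in\cC$ with $|z(0)|\le\lambda$. Fix $t\in[0,1]$ and put
\[
\Delta_F(z)=\Psi(z+F)(t)-\Psi(F)(t).
\]

\begin{proposition}[Drift Compression]\label{prop:compress}
For $0<\epsilon\le\lambda$, the whole space $\cC$ has a partition into at most $\exp(C\lambda/\epsilon)$ cells such that $\sup_{z\in\cZ_\lambda}|\Delta_F(z)-\Delta_{F'}(z)|\le\epsilon$ whenever $F$ and $F'$ share a cell.
\end{proposition}

\begin{proof}
By homogeneity take $\lambda=1$. The idea is to remove the idleness common to all inputs and then lower the drift as far as possible.

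Let $m(s)=(1+s)\one$, so that $m\pm z\succeq0$ for $z\in\cZ_1$. Define
\[
L=\Psi(F+m),\qquad K^z=\Psi(F+z)-L,\qquad\Lambda=\Psi(F-m)-L .
\]
By Lemma~\ref{lem:basic}, $K^z\succeq0$, $\Lambda-K^z\succeq0$ and $\|\Lambda\|\le4\ell$. The clock
\[
\theta(s)=s+\sum_k\big(\Lambda_k(s)-\Lambda_k(0)\big)
\]
is continuous and strictly increasing, with $\theta(1)\le1+4d\ell$. The functions $-z-RK^z$ are bounded by $C$, and their increments are at most $C$ times those of $\theta$. The same is therefore true of
\[
G=\sup_{z\in\cZ_1}(-z-RK^z).
\]

We claim that $\Psi(G+z)=K^z$ for all $z\in\cZ_1$. Since $G+z+RK^z\ge0$, Lemma~\ref{lem:basic}(ii) gives $\Psi(G+z)\le K^z$. Conversely, $F+z'+R(L+K^{z'})\ge0$ for every $z'\in\cZ_1$, so $G\le F+RL$. Hence
\[
F+z+R\big(L+\Psi(G+z)\big)\ge G+z+R\Psi(G+z)\ge0 .
\]
Lemma~\ref{lem:basic}(ii) now gives $\Psi(F+z)\le L+\Psi(G+z)$, which proves the claim.

Put $\tau(u)=\theta^{-1}(u\theta(t))$ and $\tilde G=G\circ\tau$. The pair $(\tilde G,\tau):[0,1]\to\R^{d+1}$ is bounded by $C$ and is $C$-Lipschitz. By the claim and Lemma~\ref{lem:basic}(iv),
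\[
\Delta_F(z)=K^z(t)-K^0(t)=\Psi(\tilde G+z\circ\tau)(1)-\Psi(\tilde G)(1).
\]
The right side is Lipschitz in $(\tilde G,\tau)$ for the supremum norm, uniformly in $z\in\cZ_1$. Uniformly bounded $C$-Lipschitz functions on $[0,1]$ have $\epsilon$-entropy $O(1/\epsilon)$ \citep[Theorem 2.7.1]{vdVW}, and the result follows.
\end{proof}

\subsection{Brownian inputs}
To use Proposition~\ref{prop:compress} we enclose $Z$ between Lipschitz paths. In the supremum norm this would cost a logarithm, because of L\'evy's modulus of continuity. The next lemma shows that a convex monotone functional cannot concentrate on the exceptional times behind that logarithm. Let
\[
\osc(t,\delta)=\max\{|Z(s)-Z(t)|:s\in[0,1],\ |s-t|\le\delta\}.
\]

\begin{lemma}\label{lem:osc}
For all $\psi\in\cM$, $\delta>0$ and $p\ge1$, we have $\|\osc(\cdot,\delta)\|_{L^p(\QQ_\psi)}\lesssim\sqrt{p\delta}$.
\end{lemma}

Let $h$ be a mesh or zero, and let $\lambda\ge1$. For $s\in\TT_h$ define
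\[
z^\uparrow(s)=\max_{u\in\TT_h}\big(z(u)-\lambda|s-u|\one\big),\qquad z^\downarrow(s)=\min_{u\in\TT_h}\big(z(u)+\lambda|s-u|\one\big),
\]
and interpolate linearly. Both paths are $\lambda$-Lipschitz, have norm at most $\|z\|$, and satisfy $z^\downarrow\le z^h\le z^\uparrow$.

\begin{lemma}\label{lem:width}
Let $\psi\in\cM$ and $p\ge1$. Then $\|\psi(Z^\uparrow)-\psi(Z^\downarrow)\|_p\lesssim p/\lambda$. If $h>0$, then also
\[
\|\psi(Z^\uparrow)-\psi(Z^\downarrow)\|_2\lesssim\frac1{\lambda^3h},\qquad\|\psi(Z)-\psi(Z^h)\|_p\lesssim\sqrt{ph}.
\]
\end{lemma}

The last tool says that if two drifts have a small midpoint gap, then the difference of their costs hardly depends on the fine structure of the noise.

\begin{lemma}\label{lem:curv}
Let $\phi$ be convex and $C$-Lipschitz, and put $H(z)=\phi(z+F)-\phi(z+G)$. Then $\sd H(Z)\lesssim\cD_\phi(F,G)^{1/8}$. Moreover, if $h$ is a mesh and $U'$ is a copy of $Z-Z^h$ independent of $Z$, then
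\[
\|H(Z)-H(Z^h+U')\|_2\lesssim\sqrt h\,\big(\cD_\phi(F,G)/\sqrt h\big)^{1/8}.
\]
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:tools}.

\section{Equiconvergence of Functional SAA}\label{sec:equi}

\begin{theorem}\label{thm:equi}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For all $N\ge1$, $\ \E\sup_{F\in\cF}|J_N(F)-J(F)|\lesssim N^{-1/2}\log(2N)$.
\item Suppose that every $\phi_a$ is convex, and fix $F_0\in\cF$. Then
\[
\zeta:=\sup_{F\in\cF}\Big\{\big|(J_N-J)(F)-(J_N-J)(F_0)\big|-\cD_\Phi(F,F_0)\Big\}
\]
satisfies $\|\zeta\|_p\lesssim p/\sqrt N$ for all $p\ge1$.
\end{enumerate}
\end{theorem}

Both $J_N-J$ and $\cD_\Phi$ are integrals over $a\in A$. By Minkowski's inequality it suffices to treat a single term $\phi(y)=g(\Gamma(y)(t),\Psi(y)(t))$, which we now fix. Put
\[
f_F(z)=\phi(z+F)-\phi(F),\qquad O_\cB(z)=\sup_{F,F'\in\cB}|f_F(z)-f_{F'}(z)|\quad(\cB\subset\cC).
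\]
Note that $|f_F(z)|\lesssim\|z\|$. We shall need the enlarged set
\[
\cF^+=\{F+w:F\in\cF,\ \|w\|\le8\,\E\|Z\|\}.
\]
The proof uses one global and one local partition.

\begin{proposition}\label{prop:global}
For $\lambda\ge1\ge\epsilon>0$, the set $\cF^+$ has a partition into at most $\exp(C\lambda/\epsilon)$ cells $\cB$ such that, for all $p\ge1$,
\[
\|O_\cB(Z^h)\|_p\lesssim\epsilon+\frac p\lambda\quad(h\ge0),\qquad\|O_\cB(Z^h)\|_2\lesssim\epsilon+\frac1{\lambda^3h}\quad(h>0).
\]
\end{proposition}

\begin{proof}
Let $v_F=(\Gamma(F)(t),\Psi(F)(t))$ and $g_F(w)=g(v_F+w)-g(v_F)$. Then
\[
f_F(z)=g_F\big(z(t)+R\Delta_F(z),\ \Delta_F(z)\big),
\]
and the argument of $g_F$ has norm at most $C\lambda$ when $\|z\|\le\lambda$.

Refine the partition of Proposition~\ref{prop:compress} so that, within a cell, $|g_F-g_{F'}|\le\epsilon$ on $\{|w|\le C\lambda\}$. This multiplies the number of cells by at most $\exp(C\lambda/\epsilon)$. Indeed, under the first alternative of Assumption~\ref{as:set}, the $g_F$ are Lipschitz functions of one common real variable and vanish at $0$. Under the second, $v_F$ ranges over a bounded subset of $\R^{2d}$.

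Fix a cell $\cB$ and $F'\in\cB$. If $\|Z\|\le\lambda$, then $Z^\uparrow,Z^\downarrow\in\cZ_\lambda$. Since $\Delta_F$ is nonincreasing, every $F\in\cB$ then satisfies
\[
\Delta_{F'}(Z^\uparrow)-\epsilon\one\le\Delta_F(Z^h)\le\Delta_{F'}(Z^\downarrow)+\epsilon\one .
\]
Consequently
\begin{equation}\label{eq:bracket}
O_\cB(Z^h)\lesssim\epsilon+|\Delta_{F'}(Z^\downarrow)-\Delta_{F'}(Z^\uparrow)|+\|Z\|\,\ind\{\|Z\|>\lambda\}.
\end{equation}
Each coordinate of $\Delta_{F'}/\ell$ lies in $\cM$, so Lemma~\ref{lem:width} bounds the middle term. The last term is at most $\min\{\|Z\|^2/\lambda,\|Z\|^4/\lambda^3\}$.
\end{proof}

Taking $\lambda=1/\epsilon$ gives entropy $O(\epsilon^{-2})$. At this exponent every dyadic scale contributes equally to a chaining bound, which produces the logarithm in part (a). To remove it we show that drifts near $F_0$ need fewer cells. For convex $\phi$ and $r>0$, let
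\[
\cF_r=\{F\in\cF:\cD_\phi(F,F_0)\le r\},\qquad\gamma_k=\min\big\{1,\ 2^{-k/2}+(2^kr)^{1/24}\big\}.
\]

\begin{proposition}\label{prop:local}
For each integer $k\ge0$, the set $\cF_r$ has a partition into at most $\exp(C4^k)$ cells such that $\sd\big(f_F(Z)-f_{F'}(Z)\big)\lesssim2^{-k}\gamma_k$ whenever $F$ and $F'$ share a cell.
\end{proposition}

\begin{proof}
If $\gamma_k=1$, use Proposition~\ref{prop:global} with $\lambda=1/\epsilon=2^k$. Otherwise let $m$ be the largest power of two not exceeding $1/\gamma_k$. Then $m^2\le2^k$ and $2^kr\le m^{-24}$. Choose
\[
h=m^44^{-k},\qquad\lambda=2^k/m,\qquad\epsilon=2^{-k}/m .
\]
Then $h$ is a mesh, $\lambda/\epsilon=4^k$, $1/(\lambda^3h)=\epsilon$, and $\sqrt h\,(r/\sqrt h)^{1/8}\le\epsilon$.

For $F\in\cF_r$ put $H_F(z)=\phi(z+F)-\phi(z+F_0)$. Lemma~\ref{lem:curv} gives $\|H_F(Z)-H_F(Z^h+U')\|_2\lesssim\epsilon$. Also $\E\|U'\|\le2\E\|Z\|$. Applying Markov's inequality to both bounds, we find a \emph{deterministic} path $w_F$ with
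\[
\|w_F\|\le8\,\E\|Z\|,\qquad\|H_F(Z)-H_F(Z^h+w_F)\|_2\lesssim\epsilon .
\]
We now regard the frozen noise $w_F$ as part of the drift. Up to an additive constant,
\[
H_F(Z^h+w_F)=f_{F+w_F}(Z^h)-f_{F_0+w_F}(Z^h).
\]
Classify $F$ by the two cells of Proposition~\ref{prop:global} that contain $F+w_F$ and $F_0+w_F$. There are at most $\exp(C4^k)$ classes. If $F$ and $F'$ are in one class, the second bound of that proposition gives
\[
\sd\big(H_F(Z)-H_{F'}(Z)\big)\lesssim\epsilon\le2^{1-k}\gamma_k .
\]
Finally, $H_F-H_{F'}$ differs from $f_F-f_{F'}$ by a constant.
\end{proof}

We use Bernstein's inequality in the following form \citep[Theorem 2.10]{BLM}. Suppose that $\|\xi(Z)\|_p\le pb$ for all $p\ge1$, and that $\sd\xi(Z)\le2\gamma b$. Then for $y>0$,
\begin{equation}\label{eq:bern}
|(P_N-P)\xi|\lesssim b\big(\sqrt{\gamma y/N}+y/N\big)\quad\text{with probability at least }1-2e^{-y}.
\end{equation}
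The required moment condition holds because $\bar\xi=\xi-P\xi$ satisfies $\E|\bar\xi|^p\le\|\bar\xi\|_2\|\bar\xi\|_{2p-2}^{p-1}\le p!\,\gamma(Cb)^p$ for integers $p\ge2$. One may always take $\gamma=1$.

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
We begin with (b). Fix $r>0$ and $x\ge0$, and let $K=\lfloor\log_4N\rfloor$. For $1\le k\le K$, partition $\cF_r$ by the common refinement of Proposition~\ref{prop:local} and of Proposition~\ref{prop:global} with $\lambda=1/\epsilon=2^k$. Choose a representative in each cell, and let $\pi_kF$ be that of the cell containing $F$. At level $0$ use a single cell, with $\pi_0F=F_0$.

There are at most $\exp(C4^k)$ distinct links $\xi=f_{\pi_kF}-f_{\pi_{k-1}F}$. Each satisfies $\|\xi\|_p\lesssim p2^{-k}$. Since $\gamma_{k-1}\le2\gamma_k$, each also satisfies $\sd\xi\lesssim2^{-k}\gamma_k$. Apply \eqref{eq:bern} with $y=C'4^k+x$ and $C'$ large. Outside an event of probability $e^{-x}$, all links of all levels obey
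\[
\sqrt N\,|(P_N-P)\xi|\lesssim\sqrt{\gamma_k}+2^{k-K}+2^{-k}(1+x).
\]
If $F$ lies in the level-$K$ cell $\cB$, then
\[
|(P_N-P)(f_F-f_{\pi_KF})|\le2PO_\cB+|(P_N-P)O_\cB| .
\]
Here $\|O_\cB\|_p\lesssim p2^{-K}$. By \eqref{eq:bern} with $y=C'4^K+x$, the right side is $\lesssim(1+x)/\sqrt N$ for all cells, outside another event of probability $e^{-x}$.

In $\sum_{k\le K}\sqrt{\gamma_k}$, the terms with $2^kr\le1$ are dominated by two geometric series. At most $1+\log_2(1+r\sqrt N)$ terms remain. Hence, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:localsup}
\sqrt N\sup_{F\in\cF_r}|(P_N-P)(f_F-f_{F_0})|\lesssim\log(2+r\sqrt N)+x .
\end{equation}

Apply \eqref{eq:localsup} with $r=2^j/\sqrt N$ and with $x+j$ in place of $x$, for $j=0,1,\dots$. For each $F$ use the least $j$ such that $F\in\cF_r$. With probability at least $1-4e^{-x}$, every $F\in\cF$ then satisfies
\begin{align*}
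\sqrt N\,|(P_N-P)(f_F-f_{F_0})|&\le C\log\big(2+\sqrt N\,\cD_\phi(F,F_0)\big)+Cx\\
&\le\sqrt N\,\cD_\phi(F,F_0)+C''(1+x).
\end{align*}
Since $\zeta\ge0$, integrating this tail bound proves (b).

For (a), run the same chaining on all of $\cF$, with $\gamma_k=1$ and only the partitions of Proposition~\ref{prop:global}. These do not require $\phi$ to be convex. The right side of \eqref{eq:localsup} becomes $1+K+x$. It remains to add $\E|(P_N-P)f_{F_0}|\lesssim N^{-1/2}$.
\end{proof}

\begin{remark}
Inequality \eqref{eq:bracket} is deterministic, so it also applies to other noise. Suppose that $Z(0)=0$ and that $Z$ is H\"older of order $\kappa\in(0,1)$, with a random constant $\Xi$ such that $\E\,\Xi^{2/(1-\kappa)}<\infty$. The last two terms of \eqref{eq:bracket} are then $O(\Xi^{1/(1-\kappa)}\lambda^{-\kappa/(1-\kappa)})$. So the class $\{f_F\}$ has $L^2$ bracketing entropy $O(\epsilon^{-1/\kappa})$, and it is Donsker if $\kappa>1/2$ \citep[Theorem 2.5.6]{vdVW}. The bound is governed by the roughness of the noise, whatever the roughness of the drifts, and Brownian motion is the boundary case.
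\end{remark}

\section{Rate of Convergence of SAA}\label{sec:rate}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:convex}, there is for each $N\ge1$ a random variable $\zeta_N$, with $\|\zeta_N\|_p\lesssim p/\sqrt N$ for all $p\ge1$, such that
\[
|J_N^*-J^*|\le\zeta_N\qquad\text{and}\qquad J(F)-J^*\le2\big(J_N(F)-J_N^*\big)+\zeta_N\quad\text{for all }F\in\cF .
\]
In particular, with probability at least $1-\delta$, every $\varepsilon$-optimal solution of \eqref{saa} has optimality gap at most $2\varepsilon+C\log(2/\delta)/\sqrt N$ in \eqref{opt}.
\end{theorem}

\begin{proof}
Because $\cF$ is convex,
\begin{equation}\label{eq:mid}
\cD_\Phi(F,G)\le\tfrac12\big(J(F)-J^*\big)+\tfrac12\big(J(G)-J^*\big),\qquad F,G\in\cF .
\end{equation}
Choose $F_0\in\cF$ with $J(F_0)\le J^*+N^{-1/2}$. Theorem~\ref{thm:equi}(b) and \eqref{eq:mid} give, for all $F\in\cF$,
\[
J_N(F)-J_N(F_0)\ge\tfrac12\big(J(F)-J^*\big)-\tfrac32N^{-1/2}-\zeta .
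\]
In particular $0\le J_N(F_0)-J_N^*\le\frac32N^{-1/2}+\zeta$. Both assertions follow with
\[
\zeta_N=3N^{-1/2}+2\zeta+|J_N(F_0)-J(F_0)|,
\]
whose last term is controlled by \eqref{eq:bern}.
\end{proof}

In practice the paths are simulated on a grid. The resulting error is also uniform over all drifts.

\begin{corollary}\label{cor:grid}
For a mesh $h$, let $J_{N,h}(F)=N^{-1}\sum_j\Phi(Z_j^h+F)$. Then
\[
\E\sup_{F\in\cF}|J_{N,h}(F)-J_N(F)|\lesssim N^{-1/2}+\sqrt h .
\]
Under Assumption~\ref{as:convex}, any measurable $\varepsilon$-minimizer $\hat F$ of $J_{N,h}$ over $\cF$ therefore satisfies
\[
\E J(\hat F)-J^*\le2\varepsilon+C\big(N^{-1/2}+\sqrt h\big).
\]
\end{corollary}

\begin{proof}
It suffices to treat one term $\phi$. Apply Proposition~\ref{prop:global} with $\lambda=1/\epsilon=\sqrt N$, and choose $F_\cB$ in each cell $\cB$. For $F\in\cB$,
\[
|f_F(Z)-f_F(Z^h)|\le\xi_\cB(Z):=O_\cB(Z)+O_\cB(Z^h)+|f_{F_\cB}(Z)-f_{F_\cB}(Z^h)| .
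\]
The last term is $\lesssim|Z(t)-Z^h(t)|+|\Delta_{F_\cB}(Z)-\Delta_{F_\cB}(Z^h)|$. By Proposition~\ref{prop:global} and Lemma~\ref{lem:width}, $\|\xi_\cB\|_p\lesssim p(N^{-1/2}+\sqrt h)$. There are at most $e^{CN}$ cells, so \eqref{eq:bern} with $y=CN+x$ gives $\E\max_\cB P_N\xi_\cB\lesssim N^{-1/2}+\sqrt h$. The second assertion follows from Theorem~\ref{thm:rate}.
\end{proof}

The order $\sqrt h$ for the objective is already attained by a single station with zero drift \citep{AGP}.

\section{Limit Law and Bias of the Optimal Value}\label{sec:bias}

Define the scaled bias $b_N=\sqrt N\,(J^*-\E J_N^*)$. It is nonnegative, because $\E J_N^*\le\E J_N(F)=J(F)$ for every $F\in\cF$. Under Assumption~\ref{as:convex} it is bounded, by Theorem~\ref{thm:rate}.

\subsection{Fluctuations}

\begin{theorem}\label{thm:clt}
Under Assumption~\ref{as:convex}, $\Var\Phi(Z+F)$ converges to one and the same limit $\sigma^2$ along every minimizing sequence of \eqref{opt}, and
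\[
\sqrt N\,(J_N^*-J^*)+b_N\ \Longrightarrow\ \mathcal N(0,\sigma^2).
\]
If $\hat F_N$ is a measurable $N^{-2}$-minimizer of $J_N$, then the sample variance $\hat\sigma_N^2$ of the costs $\Phi(Z_j+\hat F_N)$ converges to $\sigma^2$ in probability.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:curv} and \eqref{eq:mid}, the centered costs $\Phi(Z+F)-J(F)$ are Cauchy in $L^2$ along any minimizing sequence. Let $\chi(Z)$ be the limit and $\sigma^2$ its variance. The remainder $\varrho_F=\Phi(\cdot+F)-J(F)-\chi$ is centered, and for $F\in\cF$,
\begin{equation}\label{eq:rem}
P\varrho_F^2\lesssim\big(J(F)-J^*\big)^{1/4},\qquad|\varrho_F(z)|\lesssim1+\|z\| .
\end{equation}
In particular $\chi$ does not depend on the sequence. A measurable $\hat F=\hat F_N$ exists: take the first $N^{-2}$-minimizer in a countable dense subset of $\cF$. Theorem~\ref{thm:rate} and \eqref{eq:rem} give $\E P\varrho_{\hat F}^2\to0$.

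The same holds in the sample. By symmetrization, contraction and desymmetrization \citep[Lemma 6.3 and Theorem 4.12]{LT},
\[
\E\sup_F\big|(P_N-P)|\varrho_F|\big|\le8\,\E\sup_F|P_N\varrho_F| .
\]
The right side tends to zero by Theorem~\ref{thm:equi}(a). Thus $\E P_N|\varrho_{\hat F}|\to0$. The envelope in \eqref{eq:rem} has a finite third moment, so Cauchy--Schwarz gives $\E P_N\varrho_{\hat F}^2\to0$. This proves the assertion about $\hat\sigma_N^2$.

Now let
\[
T=N(J_N^*-P_N\chi)=\inf_{F\in\cF}\Big\{NJ(F)+\sum_j\varrho_F(Z_j)\Big\},
\]
and let $T^{(j)}$ be its value when $Z_j$ is replaced by an independent copy $Z_j'$. Testing the infimum at $\hat F$ shows that $T^{(j)}-T\le N^{-1}+\varrho_{\hat F}(Z_j')-\varrho_{\hat F}(Z_j)$. The Efron--Stein inequality \citep[Theorem 3.1]{BLM} yields
\[
\frac{\Var T}N\le\frac1N\sum_j\E\big(T^{(j)}-T\big)_+^2\le3\big(N^{-2}+\E P\varrho_{\hat F}^2+\E P_N\varrho_{\hat F}^2\big)\to0 .
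\]
Hence $\sqrt N(J_N^*-\E J_N^*)-\sqrt NP_N\chi\to0$ in $L^2$. The central limit theorem for $P_N\chi$ completes the proof.
\end{proof}

\subsection{The bias does not vanish}
In this subsection the constants may also depend on $\alpha$, $\beta$ and $x$. In Example~\ref{ex:linear} we have $\alpha=(R^{\mathsf T})^{-1}R^{\mathsf T}\alpha\ge0$. Thus $J^*\ge0$, and all four assumptions hold.

\begin{theorem}\label{thm:bias}
In Example~\ref{ex:linear}, for all $N\ge1$,
\[
\frac c{\sqrt N}\le J^*-\E J_N^*\le\frac C{\sqrt N}.
\]
\end{theorem}

The proof exhibits the overfitting. A bump in the drift of height $\epsilon$ and area about $\epsilon^3$ removes $\epsilon$ units of idleness from one sampled path. Giving each path its own bump therefore saves an amount of order $\epsilon$ in average idleness cost, while adding only $O(N\epsilon^3)$ in holding cost.

\begin{proof}
Only the lower bound remains. By continuity we may take $\cF=\{F\in\cC:F(0)=x\}$. Fix $F\in\cF$ with $J(F)\le J^*+1$, and put $Y=Z+F$. Let $h$ be a mesh and $\epsilon=\sqrt h$. Define
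\[
V_y=(Q\Psi(y))_1-y_1,\qquad\psi(y)=\Psi_1(y)(1)=\big(\max_sV_y(s)\big)_+ .
\]
Since $\Psi$ is nonincreasing, every continuous scalar $u\ge0$ satisfies
\begin{equation}\label{eq:V}
V_{y+ue_1}\le V_y-u,\qquad V_{y-ue_1}\ge V_y+u .
\end{equation}

\emph{Step 1: the bump.} For $y(0)=x$ let
\[
u_y=\big(V_y-\psi(y)+\epsilon\big)_+\,\ind\{\psi(y)\ge\epsilon\}.
\]
Then $0\le u_y\le\epsilon$, and $u_y(0)=0$ because $V_y(0)=-x_1\le0$. If $\psi(y)\ge\epsilon$ and $u\ge u_y$, then \eqref{eq:V} gives $\psi(y+ue_1)\le\psi(y)-\epsilon$. Also $\alpha\cdot\Gamma(y)=\alpha\cdot y+(R^{\mathsf T}\alpha)\cdot\Psi(y)$. Therefore, for every continuous $u\ge u_y$,
\begin{equation}\label{eq:gain}
\Phi(y+ue_1)\le\Phi(y)+\alpha_1\int_0^1u\,ds-\beta_1\epsilon\,\ind\{\psi(y)\ge\epsilon\}.
\end{equation}

\emph{Step 2: its area.} We show that $\E\int u_Y\,ds\lesssim\epsilon^3$. Let $\eta_i(s)=(1-|s/h-i|)_+$ for $1\le i\le1/h$. The intervals $\{\eta_i\ge1/2\}$ have length at most $h$ and cover $[h/2,1]$.

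Suppose that $u_y(s)>0$ at some $s$ with $\eta_i(s)\ge1/2$, and put $y^i=y-4\epsilon\eta_ie_1$. By \eqref{eq:V},
\[
\psi(y^i)\ge V_y(s)+2\epsilon\ge\psi(y)+\epsilon .
\]
Let $\mu$ be a Borel choice of subgradients of $\psi$. The subgradient inequality at $y^i$ then forces $\int\eta_i\,d|\mu_{y^i}|\ge1/4$. Consequently
\[
\operatorname{Leb}\{u_Y>0\}\le h+4h\sum_i\int\eta_i\,d|\mu_{Y^i}| .
\]
By the Cameron--Martin formula, the law of $Y^i$ has a density with respect to that of $Y$. Evaluated at $Y$, this density is at most $\exp\big(4\epsilon\,|\int_0^1\dot\eta_i\,d(\Sigma^{-1}Z)_1|\big)$. For every $t$ in the support of $\eta_i$, this is at most $\exp(C\osc(t,2h)/\sqrt h)$. Since $\sum_i\eta_i\le1$,
\[
\E\sum_i\int\eta_i\,d|\mu_{Y^i}|\le\E\int\exp\big(C\osc(t,2h)/\sqrt h\big)\,|\mu_Y|(dt)\lesssim1 .
\]
The last bound is Lemma~\ref{lem:osc} applied to $\psi(\cdot+F)/\ell$. Thus $\E\int u_Y\,ds\lesssim\epsilon h=\epsilon^3$.

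\emph{Step 3: idleness occurs.} Let $m=4(J^*+1)/\alpha_1$. Since $\alpha_1\int_0^1\E\,\Gamma_1(Y)(t)\,dt\le J^*+1$, there is a $t\in[1/2,1]$ with $\PP(\Gamma_1(Y)(t)\le m)\ge1/2$. On that event
\[
V_Y(t)=\Psi_1(Y)(t)-\Gamma_1(Y)(t)\ge-m .
\]
With $v(s)=2(m+1)s$, \eqref{eq:V} gives $\PP(\psi(Y-ve_1)\ge1)\ge1/2$. The Cameron--Martin formula and Cauchy--Schwarz now give $\PP(\psi(Y)\ge1)\ge p_0$, where $p_0>0$ does not depend on $F$.

\emph{Step 4: conclusion.} Let $u=\max_ju_{Z_j+F}$. Then $F+ue_1\in\cF$. By \eqref{eq:gain} and Steps 2 and 3,
\[
\E J_N^*\le\E J_N(F+ue_1)\le J(F)+CN\epsilon^3-\beta_1p_0\epsilon .
\]
Take $h=1/(nN)$ with a fixed integer $n\ge2C/(\beta_1p_0)$, and let $J(F)\downarrow J^*$. This gives $b_N\ge\beta_1p_0/(2\sqrt n)$.
\end{proof}

\subsection{Discussion}
The usual confidence interval for $J^*$ has endpoints $J_N^*\pm z\hat\sigma_N/\sqrt N$. No sample size restores its nominal level.

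\begin{corollary}
In Example~\ref{ex:linear}, for every $z>0$,
\[
\limsup_{N\to\infty}\PP\big(|J_N^*-J^*|\le z\hat\sigma_N/\sqrt N\big)<\PP\big(|\mathcal N(0,1)|\le z\big).
\]
\end{corollary}

\begin{proof}
Pass to a subsequence that attains the upper limit and along which $b_N\to b\ge c$. By Theorem~\ref{thm:clt}, the coverage tends to $\PP(|\mathcal N(-b/\sigma,1)|\le z)$ if $\sigma>0$, and to $0$ if $\sigma=0$.
\end{proof}

One can instead combine a lower confidence bound based on $J_N^*$ with an upper bound obtained by evaluating $\hat F_N$ on $N$ fresh paths, in the manner of \citet{MMW}. Both biases then widen the interval, so it is asymptotically conservative. By Theorem~\ref{thm:rate} its length is still of order $N^{-1/2}$ in probability.

\section{Conclusions and Future Directions}\label{sec:conc}

For Brownian queueing networks, functional SAA attains the Monte Carlo rate without compactness or smoothness of the feasible drifts. The price of this freedom is a bias in the optimal value of the same order as the sampling noise.

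Several questions remain open. We have not shown that $b_N$ converges; identifying a limit would permit a bias correction. Our lower bound concerns the optimal value, and we have not proved a matching bound for the optimality gap of the SAA solution. We do not know the exact power of the logarithm in Theorem~\ref{thm:equi}(a). Finally, the proofs rely on the monotonicity and convexity of the Harrison--Reiman map, so finite buffers and multiclass networks will need further ideas.

\appendix

\section{Proof from Section~\ref{sec:def}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $[v]$ be the vector of supremum norms of the coordinates of $v$. Then
\[
[S(QL-y)-S(QL'-y')]\le Q[L-L']+[y-y'].
\]
Since $\sum_nQ^n=R^{-1}$, the iteration $L^{(0)}=0$, $L^{(n+1)}=S(QL^{(n)}-y)$ converges uniformly to the unique fixed point, and $[\Psi(y)-\Psi(y')]\le R^{-1}[y-y']$. The other properties in (i), and property (iv), hold for each iterate by induction.

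For (ii), $\Psi(y)$ is itself admissible. Any admissible $K$ satisfies $K\ge S(QK-y)$, so $K\ge L^{(n)}$ for all $n$.

For (iii), it is enough by induction to show that $w\succeq0$ implies $S(v+w)-S(v)\succeq0$. Nonnegativity is clear. For $s<t$,
\[
S(v)(t)-S(v)(s)=\Big(\max_{[s,t]}v-S(v)(s)\Big)_+ .
\]
Adding $w$ raises the maximum by at least $w(s)$, and raises $S(v)(s)$ by at most $w(s)$.
\end{proof}

\section{Proofs from Section~\ref{sec:tools}}\label{app:tools}

In the first two proofs we may assume that $\psi$ is nondecreasing. Otherwise replace $\psi$ by $\psi(-\,\cdot)$ and $Z$ by $-Z$.

\subsection{Proof of Lemma~\ref{lem:osc}}
Write $\QQ=\QQ_\psi$. In this proof $\|\cdot\|_p$ is the norm of $L^p(\QQ)$. As $\QQ$ has mass at most one, we may take $p\ge4$.

Continue $Z$ as a Brownian motion on $[0,\infty)$, and by zero on $(-\infty,0]$. Fix a vector $q$ with strictly positive entries and put $B=q^{\mathsf T}\Sigma^{-1}Z$. It suffices to bound the oscillation of $B$, because $\R^d$ has a basis of such vectors. For a compactly supported, continuous, piecewise linear $v$, let $W(v)=\int\dot v\,dB$.

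\emph{Step 1: a correlation inequality.} Let $v\ge0$ be nonzero and vanish on $(-\infty,0]$. Then $\E[Z(s)W(v)]=v(s)q$. Hence
\[
Z=Z^\perp+\frac{W(v)}{\Var W(v)}\,vq,
\]
with $Z^\perp$ independent of $W(v)$. Given $Z^\perp$, convexity of $\psi$ makes $\langle\mu_Z,vq\rangle$ a nondecreasing function of $W(v)$. The negative part $W(v)_-$ is a nonincreasing function of $W(v)$. Chebyshev's association inequality gives
\begin{equation}\label{eq:assoc}
\E\big[\langle\mu_Z,vq\rangle\,W(v)_-^p\big]\le\E\langle\mu_Z,vq\rangle\ \E\,W(v)_-^p .
\end{equation}

\emph{Step 2: a recursion over scales.} Let $\mathcal W$ be the set of continuous piecewise linear $w$ supported in $[-1,1]$ with $\int\dot w^2\le2$. These functions satisfy $|w|\le1$, and the tent $\eta(u)=(1-|u|)_+$ is one of them. For $h\in\{1,16^{-1},16^{-2},\dots\}$ put
\[
x_h(t)=h\lfloor t/h+1/2\rfloor,\qquad w_{h,t}(s)=w\Big(\frac{s-x_h(t)}h\Big),\qquad a(h)=\sup_{w\in\mathcal W}\sqrt h\,\|W(w_{h,t})\|_p .
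\]
We claim that $a(h)\lesssim\sqrt p$. On $\{t<32h\}$ the point $x_h(t)$ takes at most $33$ values, so that region contributes $O(\sqrt p)$. This settles $h=1$ and $h=1/16$.

On $\{t\ge32h\}$ consider $v^\pm=3\eta_{16h,t}\pm w_{h,t}$. These functions depend on $t$ only through the interval $I=[ih/2,(i+1)h/2)$ that contains it, so we write $v_I^\pm$. The window $[x_h(t)-h,x_h(t)+h]$ lies within $9.5h$ of $x_{16h}(t)$. On the window, therefore, $3\eta_{16h,t}\ge39/32$. Thus $v_I^\pm\ge0$ everywhere, and $v_I^\pm\ge1/5$ on $I$.

Moreover, $v_I^\pm$ is supported within $24h$ of $I$. So it vanishes on $(-\infty,0]$, and $\sum_Iv_I^\pm\lesssim1$. Also $\Var W(v_I^\pm)\lesssim1/h$. Since $\mu_Z\ge0$, we have $|\mu_Z|(I)\lesssim\langle\mu_Z,v_I^\pm q\rangle$. By \eqref{eq:assoc},
\[
\int_{\{t\ge32h\}}W(v^\pm)_-^p\,d\QQ\lesssim\sum_I\E\big[\langle\mu_Z,v_I^\pm q\rangle\,W(v_I^\pm)_-^p\big]\lesssim(Cp/h)^{p/2}.
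\]
By linearity of $W$,
\[
|W(w_{h,t})|\le3|W(\eta_{16h,t})|+W(v^+)_-+W(v^-)_- .
\]
Multiplying by $\sqrt h$ and taking norms gives $a(h)\le\frac34a(16h)+C\sqrt p$. The claim follows.

\emph{Step 3: the oscillation.} Let $s_h(t)$ be the slope of the chord of $B$ over the window. For $u\in[-1,1]$, let $D_h(u)$ be the difference between $B$ and that chord at $x_h(t)+uh$. Then $D_h(u)=hW(w^u_{h,t})$, where $w^u$ has slope $(1-u)/2$ on $(-1,u)$ and slope $-(1+u)/2$ on $(u,1)$. We have $\int(\dot w^u-\dot w^{u'})^2\le|u-u'|$, so Step~2 gives
\[
\|D_h(u)-D_h(u')\|_p\lesssim\sqrt{ph\,|u-u'|}.
\]
Let $D_h^*=\max_u|D_h(u)|$. Since $D_h(-1)=0$ and $p\ge4$, dyadic chaining yields
\[
\|D_h^*\|_p\lesssim\sum_{l\ge0}2^{l/p}\sqrt{ph2^{-l}}\lesssim\sqrt{ph}.
\]

The windows are nested, so $|s_h-s_{16h}|\le D_{16h}^*/h$. Summing over scales, starting from $\|s_1\|_p\lesssim\sqrt p$, gives $\|s_h\|_p\lesssim\sqrt{p/h}$. The oscillation of $B$ on the window is at most $2D_h^*+2h|s_h|$, and the window contains $[t-h/2,t+h/2]$. For $\delta\le1/2$, use the scale $h$ with $2\delta\le h<32\delta$. For $\delta>1/2$, use $\osc(t,\delta)\le2\|Z\|$. \qed

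\subsection{Proof of Lemma~\ref{lem:width}}
The functional $\tilde\psi(z)=\psi(z^\uparrow)$ is nondecreasing and belongs to $\cM$. It depends only on the values of $z$ on $\TT_h$, so its subgradients $\tilde\mu_z$ are carried by $\TT_h$. Since $(z^\downarrow)^\uparrow=z^\downarrow$,
\[
0\le\psi(Z^\uparrow)-\psi(Z^\downarrow)=\tilde\psi(Z)-\tilde\psi(Z^\downarrow)\le\langle\tilde\mu_Z,Z-Z^\downarrow\rangle\le\int V\,d|\tilde\mu_Z|,
\]
where $V(t)=\max_{u\in\TT_h}\big(|Z(t)-Z(u)|-\lambda|t-u|\big)$ for $t\in\TT_h$. By Jensen's inequality it suffices to bound $V$ in $L^p(\QQ)$, where now $\QQ=\QQ_{\tilde\psi}$.

Let $\delta_k=2^k\lambda^{-2}$ and $\Xi_k=\osc(t,\delta_k)/\sqrt{\delta_k}$. Lemma~\ref{lem:osc} gives $\QQ(\Xi_k>x)\le Ce^{-cx^2}$. Splitting according to the size of $|t-u|$,
\[
\lambda V\le\max\Big\{\Xi_0,\ \sup_{k\ge1}\big(2^{k/2}\Xi_k-2^{k-1}\big)\Big\}.
\]
If the $k$th term exceeds $x>0$, then $\Xi_k^2>x+2^{k-2}$. Summing over $k$ gives $\QQ(\lambda V>x)\le Ce^{-cx}$, which proves the first bound.

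If $h>0$, distinct grid points are at least $h$ apart. Using $(a-b)_+\le a^4/b^3$,
\[
V\le\sum_{k\ge1}\big(\osc(t,2^kh)-\lambda2^{k-1}h\big)_+\le\sum_{k\ge1}\frac{\osc(t,2^kh)^4}{(\lambda2^{k-1}h)^3}.
\]
By Lemma~\ref{lem:osc}, the $k$th term has $L^2(\QQ)$ norm $\lesssim2^{-k}/(\lambda^3h)$. This proves the second bound.

For the third, convexity gives
\[
|\psi(Z)-\psi(Z^h)|\le\int|Z-Z^h|\,d|\mu_Z|+\int|Z-Z^h|\,d|\mu_{Z^h}| .
\]
Lemma~\ref{lem:osc} controls the first integral, because $|Z(t)-Z^h(t)|\le\osc(t,h)$. In the second, $Z-Z^h$ is independent of $Z^h$, and $\|Z(t)-Z^h(t)\|_p\lesssim\sqrt{ph}$ for each $t$. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}
Let $\kappa>0$ be a Lipschitz constant for $\phi$. Let $U$ be a centered Gaussian element of $\cC$, and let $s>0$ satisfy $\kappa^2\max_{k,t}\Var U_k(t)\le s^2$. Fix $y_0,y_1\in\cC$, with midpoint $y_{1/2}$. For $i\in\{0,\frac12,1\}$ put
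\[
X_i=\frac{\phi(y_i+U)}s,\qquad p_i=\frac{e^{-X_i}}{\E e^{-X_i}},\qquad\text{and let}\quad\rho=\frac{X_0+X_1}2-X_{1/2}\ge0 .
\]
We first prove that
\begin{equation}\label{eq:PL}
\Var(X_0-X_1)\lesssim(\E\rho)^{1/4}.
\end{equation}

Gaussian concentration gives $\E e^{\theta(X_i-\E X_i)}\le e^{\theta^2/2}$ for all real $\theta$. So every fixed positive or negative moment of $p_i$ is bounded by a universal constant. Pr\'ekopa's theorem, that marginals of log-concave functions are log-concave \citep{Prekopa}, gives
\[
\E e^{-X_{1/2}}\ge\big(\E e^{-X_0}\,\E e^{-X_1}\big)^{1/2}.
\]
Both facts pass from finite-dimensional Gaussian vectors to $U$ by piecewise linear approximation and dominated convergence. The second is equivalent to $\sqrt{p_0p_1}\ge e^{-\rho}p_{1/2}$. Since $(1-e^{-\rho})^2\le\rho$,
\[
\tfrac12\,\E\big(\sqrt{p_0}-\sqrt{p_1}\big)^2=1-\E\sqrt{p_0p_1}\le\E\big[p_{1/2}(1-e^{-\rho})\big]\lesssim(\E\rho)^{1/2}.
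\]
Let $\Theta=\log(p_0/p_1)$ and $m=\min\{\sqrt{p_0},\sqrt{p_1}\}$. Then $|\Theta|\le2|\sqrt{p_0}-\sqrt{p_1}|/m$, and Cauchy--Schwarz gives
\[
\Var(X_0-X_1)\le\E\Theta^2\le2\,\|\sqrt{p_0}-\sqrt{p_1}\|_2\,\|\Theta/m\|_2\lesssim(\E\rho)^{1/4}.
\]
This is \eqref{eq:PL}.

The first assertion of the lemma is \eqref{eq:PL} with $U=Z$, $y_0=F$ and $y_1=G$. For the second, condition on $Z^h$, which is independent of $U=Z-Z^h$. Apply \eqref{eq:PL} with $y_0=Z^h+F$, $y_1=Z^h+G$ and $s=C\sqrt h$. The unconditional mean of $\rho$ is $\cD_\phi(F,G)/s$, so Jensen's inequality gives
\[
\|H(Z)-H(Z^h+U')\|_2^2=2\,\E\Var\big(H(Z)\mid Z^h\big)\lesssim h\,\big(\cD_\phi(F,G)/\sqrt h\big)^{1/4}.
\]
Taking square roots completes the proof. \qed

\end{document}
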